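\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Capacity Theorem for Freelance Markets:\\ A Short Proof via Maxima of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

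\begin{abstract}
A freelance market assigns jobs that need several skills to a randomly varying pool of workers. Chatterjee, Varshney, and Vishwanath characterized the arrival rates that such a market can sustain, and proposed a MaxWeight scheme that achieves this capacity for three of their four job classes. We give a short, self-contained proof of both results under the original assumptions of i.i.d.\ arrivals and availability with finite second moments. The scheme may use any fixed rule for breaking ties. Stability here requires the expected backlog to be bounded at all times, whereas the usual drift argument bounds only its time average. We obtain the stronger bound by integrating the drift inequality against the pointwise maximum over time of the backlog distributions. The proof needs no stationary distribution, stopping time, coupling, or separating hyperplane.
\end{abstract}

\section{Introduction}
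\label{sec:intro}

Online labor platforms receive a stream of skilled jobs and must staff them with whichever freelancers are present. A job may call for several skills, may be open only to workers of a certain standing, and may have to be staffed all at once. A basic question is how much work a platform can accept while keeping its backlog under control.

Chatterjee, Varshney, and Vishwanath \cite{CVV} answered this question in a queueing model, later extended to precedence constraints \cite{CBVV}. Their central result is that the capacity region is the average, over worker availability, of the convex hull of the feasible allocations \cite[Thm.~5]{CVV}, and that a scheme called MaxWeight Task Allocation (MWTA) achieves it without knowing any statistics \cite[Thm.~8]{CVV}. The converse covers four classes of jobs and achievability covers three of them.

The difficulty lies in the notion of stability, which is $\limsup_t \EX[Q(t)]<\infty$ for the backlog $Q(t)$. The quadratic drift method of Tassiulas and Ephremides \cite{TE92,TE93} gives an inequality which, summed over time, bounds $\frac1T\sum_{t<T}\EX[Q(t)]$. The proof in \cite{CVV} passes directly from this average to the limit superior, and that step needs an argument. For example, the sequence equal to $t$ when $t$ is a power of two, and to zero otherwise, has bounded averages; see Neely \cite[Secs.~IV-B and V-C]{Neely}. Nor does the drift inequality alone suffice. Pemantle and Rosenthal \cite{PR} show that negative drift bounds the expectation when the increments have bounded conditional moments of order greater than two, but that this fails at order two, which is all that the model provides. Hajek's bounds \cite{Hajek} need exponential moments.

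Prior work offers two routes under second moments. The first is Markov chain theory: Foster's criterion \cite{Foster} and the $f$-norm ergodic theorem \cite[Ch.~14]{MT}. The model guarantees neither irreducibility nor aperiodicity, so one must either treat transient states and periodic classes separately, or return to the tools behind that theorem, bounding excursions from a finite set by stopping times and summing over the last exit from it. The second route replaces MWTA by a randomized policy that ignores the backlog, as in \cite{Neely}. Each queue is then a reflected random walk, to which Loynes' monotonicity \cite{Loynes} and Kingman's bound \cite{Kingman} apply. This route is short too, but it proves only that some stabilizing policy exists: the policy is computed from the statistics, and nothing follows for MWTA. Recent finite-horizon studies of MaxWeight address different questions, namely minimax rates \cite{LTX} and peak backlog \cite{LiangTX}.

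In this paper, our goal is one elementary argument for both the capacity region and the optimality of MWTA. It rests on the following observation. If $p_0,p_1,\ldots$ are the marginal distributions of a Markov chain with transition matrix $P$, then their pointwise maximum $m=\max_{t\le T}p_t$ satisfies
\begin{equation}
p_T\le m\le 1 \qquad\text{and}\qquad m\le p_0+mP .
\label{eq:key}
\end{equation}
When the drift inequality is integrated against $m$, the second relation cancels the Lyapunov function, and the first turns what remains into a bound at time $T$. Cancellation against a \emph{stationary} distribution is classical and is how Kingman's bound is derived. The measure $m$ serves the same purpose, but needs no existence or convergence theorem. We have not found this use of \eqref{eq:key} elsewhere, and it is the only step for which we claim novelty. The drift computation is that of \cite{TE92,TE93,CVV}, the converse is the averaging argument of \cite[Lemma~2]{Neely}, and the rule for distributing tasks is from \cite{CVV}. All are proved here in full. We do not treat the decentralized schemes of \cite{CVV}.

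\section{System Model}
\label{sec:model}

We recall the model of \cite{CVV}. There are $N$ job types and $S$ skills. A job of type $j$ requires $r_{j,s}\ge0$ hours of skill $s$. When $r_{j,s}>0$, this part of the job is a \emph{$(j,s)$-task}, and every job has at least one task. Let $K=\{(j,s):r_{j,s}>0\}$ and $d=|K|$.\footnote{In \cite{CVV}, vectors also carry the coordinates with $r_{j,s}=0$. These have no backlog and consume no hours, so omitting them changes neither the region of arrival rates nor the scheme.}

Workers, or agents, fall into $L$ categories. Category $l$ may serve job type $j$ only if $(j,l)$ belongs to a given set $E$. An agent of category $l$ and type $i\in[M^l]$ offers $h^l_{i,s}$ hours of skill $s$. If $\bu=(u^l_i)$ counts the agents present, category $l$ therefore offers
\[
H^l_s(\bu)=\sum_i u^l_i\,h^l_{i,s}
\]
hours of skill $s$. A task may be shared among agents in any proportions, but must be covered completely within one epoch.

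At epoch $t=0,1,\ldots$, the vector $\bA(t)\in\Z_+^N$ counts the new jobs and $\bU(t)$ counts the available agents. Throughout, the pairs $(\bA(t),\bU(t))$ are i.i.d.\ with finite second moments. We write $\vl=\EX[\bA(t)]$ and $\Gamma(\bu)=\Pr(\bU(t)=\bu)$. The independence of $\bA(t)$ from $\bU(t)$, also assumed in \cite{CVV}, will not be needed.

\begin{definition}
Jobs are \emph{non-decomposable} if all tasks of a job must be allocated in one epoch, and \emph{decomposable} otherwise. They are \emph{inflexible} if all work on a job must go to one category, and \emph{flexible} otherwise.
\end{definition}

This gives four classes of systems, abbreviated FD, FND, ID, and IND. Let $C(\bu)$ be the set of $\ba\in\Z_+^K$ for which there are real numbers $z^l_{j,s}\ge0$ with
\begin{equation}
\sum_l z^l_{j,s}=a_{j,s},\qquad z^l_{j,s}=0\ \text{ if }(j,l)\notin E,\qquad
\sum_{j:(j,s)\in K} z^l_{j,s}\,r_{j,s}\le H^l_s(\bu),
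\label{eq:hours}
\end{equation}
subject to the further conditions
\begin{align}
&a_{j,s}\text{ does not depend on }s &&\text{(non-decomposable systems)},\label{eq:nd}\\
&z^l_{j,s}\text{ is an integer that does not depend on }s &&\text{(inflexible systems)}.\label{eq:inflex}
\end{align}
These are the crowd allocation constraints of \cite{CVV}: under any policy, the vector $\bD(t)$ counting the tasks allocated at epoch $t$ must lie in $C(\bU(t))$. The set $C(\bu)$ contains $\mathbf 0$, and it is finite because
\begin{equation}
a_{j,s}\le \frac{1}{r_{j,s}}\sum_l H^l_s(\bu)\qquad\text{for all }\ba\in C(\bu).
\label{eq:size}
\end{equation}

\section{Capacity and Centralized Allocation}
\label{sec:capacity}

In this section we state the capacity theorem, followed by the scheme that achieves it and the two propositions used in its analysis.

\noindent{\bf Notation and Convention.} \emph{For $\mathbf v\in\R^N$, the vector $\mathbf v^K\in\R^K$ has $(j,s)$-coordinate $v_j$. We write $|\bq|$ for the $\ell_1$ norm and $\|\bq\|$ for the Euclidean norm. Minima and positive parts of vectors are taken coordinatewise.}

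Let $Q_{j,s}(t)$ count the $(j,s)$-tasks waiting before the arrivals of epoch $t$, and let $\bQ(t)=(Q_{j,s}(t))_{(j,s)\in K}$. The initial backlog is arbitrary but fixed, and
\begin{equation}
\bQ(t+1)=\bQ(t)+\bA^K(t)-\bD(t).
\label{eq:queue}
\end{equation}
Let $Q_j(t)$ count the type $j$ jobs that have at least one waiting task. Then
\begin{equation}
\max_s Q_{j,s}(t)\le Q_j(t)\le\sum_s Q_{j,s}(t).
\label{eq:jobs}
\end{equation}

\begin{definition}
The system is \emph{stable} under a policy if $\limsup_{t\to\infty}\EX[Q_j(t)]<\infty$ for every $j$.
\end{definition}

\subsection{Capacity Region}

Define
\[
\C(\Gamma)=\Big\{\sum_{\bu}\Gamma(\bu)\,\bx(\bu):\ \bx(\bu)\in\conv C(\bu)\Big\},
\qquad
\Lambda=\{\vl\in\R_+^N:\ \vl^K\in\C(\Gamma)\}.
\]
The series converge by \eqref{eq:size}, since $\bU(t)$ has a finite mean.

\begin{theorem}
\label{thm:capacity}
Let arrivals and availability be i.i.d.\ with finite second moments.
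\begin{enumerate}
\item[(a)] In an FD, FND, ID, or IND system with $\vl\notin\Lambda$, no policy makes the system stable.
\item[(b)] In an FD, FND, or IND system with $\vl$ in the interior of $\Lambda$, some policy makes the system stable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

This is \cite[Thm.~5]{CVV}, where (a) is stated for rates outside the closure of the region. The proof shows that the region is already closed. Part (a) uses only \eqref{eq:size} and $\bD(t)\in C(\bU(t))$. It therefore also holds if, for ID systems, the sets $C(\bu)$ are defined by keeping only the integrality in \eqref{eq:inflex}.

\subsection{Centralized Allocation}

The policy in (b) can be taken to be MWTA, recalled as Alg.~\ref{alg:mwta}. As in \cite{CVV}, it sees only $\bQ(t)$, $\bA(t)$, and $\bU(t)$. Ties are broken by any \emph{fixed rule}, meaning a function of these inputs, and possibly of fresh i.i.d.\ randomness, that does not change with $t$.\footnote{The maximization is over all of $C(\bU(t))$, as in the proof of \cite[Thm.~8]{CVV}. The pseudocode there restricts $z$ to integers. This makes no difference for IND systems or when $L=1$, but otherwise the restriction must be dropped for the theorem to hold. For instance, with one flexible two-hour task and two categories that each always offer one hour, $\Lambda=[0,1]$, while the only feasible integer $z$ is zero.}

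\begin{algorithm}[h]
\caption{MaxWeight Task Allocation (MWTA) \cite{CVV}}
\label{alg:mwta}
\begin{algorithmic}
\STATE {\bf MaxWeight:} Choose $\vD(t)\in C(\bU(t))$ maximizing $\langle\bQ(t),\vD(t)\rangle$, together with numbers $z^l_{j,s}$ that certify its membership.
\STATE {\bf Task Allocation:} Order the waiting jobs of each type, including the new ones.
\FOR{each $(j,s)\in K$}
\STATE Identify the $n$th waiting $(j,s)$-task with the interval $(n-1,n]$.
\STATE Give each category $l$ the work lying in $I^l_{j,s}=\big(\sum_{k<l}z^k_{j,s},\ \sum_{k\le l}z^k_{j,s}\big]$.
\ENDFOR
\STATE For each category and skill, fill the agents' hours one agent at a time.
\end{algorithmic}
\end{algorithm}

The first proposition says that this is a legitimate allocation.

\begin{proposition}
\label{prop:feasible}
In FD, FND, and IND systems, Alg.~\ref{alg:mwta} produces a feasible allocation, with $\bD(t)=\min\{\vD(t),\,\bQ(t)+\bA^K(t)\}$.
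\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The second turns a drift inequality into a bound at each time, by means of \eqref{eq:key}. As usual, $PV(x)=\sum_yP(x,y)V(y)$.

\begin{proposition}
\label{prop:max}
Let $X(t)$ be a time-homogeneous Markov chain on a countable set, with transition matrix $P$ and $X(0)=x_0$. Let $V$, $f$, and $b$ be functions with values in $[0,\infty)$ such that
\[
PV+f\le V+b\qquad\text{and}\qquad \beta:=\sum_x b(x)<\infty .
\]
Then $\EX[f(X(T))]\le V(x_0)+\beta$ for every $T\ge0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The chain may be reducible or periodic. Homogeneity in time cannot be dropped, by the second example in \cite[Sec.~3]{PR}. A bound of this kind can also be extracted from the last-exit decomposition \cite{MT}; what is gained here is the direct proof. It yields \cite[Thm.~8]{CVV} in the following explicit form.

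\begin{theorem}
\label{thm:mwta}
Consider an FD, FND, or IND system whose arrivals and availability are i.i.d.\ with finite second moments, and suppose $\vl+\epsilon\one\in\Lambda$ for some $\epsilon>0$. Put
\[
B=\sum_{(j,s)\in K}\EX\Big[A_j(0)^2+\Big(\frac1{r_{j,s}}\sum_lH^l_s(\bU(0))\Big)^2\Big]<\infty,
\qquad \kappa=\Big\lceil\frac{B}{2\epsilon}\Big\rceil .
\]
Under MWTA with any fixed tie-breaking rule,
\[
\sum_j\EX[Q_j(t)]\le\frac{\|\bQ(0)\|^2}{2\epsilon}+\kappa+\kappa^{d+1}\qquad\text{for every }t\ge0 .
\]
In particular, MWTA stabilizes every rate in the interior of $\Lambda$.
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

The term $\kappa^{d+1}$ comes from counting small backlog vectors. It is enough for stability, but is not meant as a sharp estimate of the backlog.

\section{Conclusion}

For i.i.d.\ inputs with finite second moments, the capacity theorem of \cite{CVV} and the optimality of MWTA follow from two elementary operations. Averaging the expected allocations over time gives the converse. Maximizing the backlog distributions over time gives achievability, with a bound at every epoch. The second step makes no reference to freelance markets, and is available for any time-homogeneous countable Markov chain that satisfies the drift inequality of Prop.~\ref{prop:max}.

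\appendices

\section{Proof of Theorem \ref{thm:capacity}}

Part (b) follows from Thm.~\ref{thm:mwta}, which is proved independently below, so we prove (a).

The set $\C(\Gamma)$ is convex because each $\conv C(\bu)$ is. It is also closed. Indeed, given a convergent sequence of points $\sum_\bu\Gamma(\bu)\bx_n(\bu)$, pass to a diagonal subsequence along which every $\bx_n(\bu)$ converges in the compact set $\conv C(\bu)$. By \eqref{eq:size} and dominated convergence, the limit may be taken inside the sum.

Under any policy $\bD(t)\in C(\bU(t))$, so
\[
\EX[\bD(t)]=\sum_{\bu:\Gamma(\bu)>0}\Gamma(\bu)\,\EX[\bD(t)\mid\bU(t)=\bu]\in\C(\Gamma).
\]
Summing \eqref{eq:queue} and using convexity gives
\[
\vl^K-\frac{\EX[\bQ(T)]-\bQ(0)}{T}=\frac1T\sum_{t<T}\EX[\bD(t)]\in\C(\Gamma).
\]
If the system is stable, the left side tends to $\vl^K$ by \eqref{eq:jobs}. Hence $\vl\in\Lambda$.

\section{Proof of Proposition \ref{prop:feasible}}

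The intervals $I^l_{j,s}$, $l\in[L]$, partition $(0,\Delta_{j,s}(t)]$, and $\Delta_{j,s}(t)$ is an integer. So the first $\min\{\Delta_{j,s}(t),Q_{j,s}(t)+A_j(t)\}$ waiting $(j,s)$-tasks are covered completely and no other is touched. Category $l$ receives at most $z^l_{j,s}r_{j,s}$ hours of them. By \eqref{eq:hours}, it is eligible for all the work it receives and has enough hours to do it.

In a non-decomposable system the waiting list is the same for all tasks of a job type, and by \eqref{eq:nd} so is $\Delta_{j,s}(t)$. Thus only whole jobs are allocated. In an IND system, \eqref{eq:inflex} also makes the endpoints of $I^l_{j,s}$ integers that do not depend on $s$, so each job goes to a single category.

\section{Proof of Proposition \ref{prop:max}}

For a nonnegative measure $\nu$, write $\nu[g]=\sum_x\nu(x)g(x)$. Fix $T$, let $p_t$ be the distribution of $X(t)$, and put
\[
m(x)=\max_{0\le t\le T}p_t(x)\le1 .
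\]
For $1\le t\le T$ we have $p_t=p_{t-1}P\le mP$, and hence $m\le p_0+mP$. Using this, then the drift inequality and $m[b]\le\beta$, we get
\[
m[V]+m[f]\;\le\;V(x_0)+m[PV]+m[f]\;\le\;V(x_0)+m[V]+\beta .
\]
Since $PV\le V+\beta$, each $p_t[V]\le V(x_0)+t\beta$ is finite, and so is $m[V]\le\sum_{t\le T}p_t[V]$. Cancelling $m[V]$ leaves $p_T[f]\le m[f]\le V(x_0)+\beta$.

\section{Proof of Theorem \ref{thm:mwta}}

By Prop.~\ref{prop:feasible},
\[
\bQ(t+1)=\big(\bQ(t)+\bA^K(t)-\vD(t)\big)^+ .
\]
The inputs are i.i.d.\ and the tie-breaking rule is fixed, so $\bQ(t)$ is a time-homogeneous Markov chain on a subset of $\Z_+^K$. Let $P$ be its transition matrix, and condition on $\bQ(t)=\bq$. Since $\bA^K(t)$ and $\vD(t)$ are nonnegative,
\[
\|\bQ(t+1)\|^2\le\|\bq+\bA^K(t)-\vD(t)\|^2
\le\|\bq\|^2+2\langle\bq,\bA^K(t)-\vD(t)\rangle+\|\bA^K(t)\|^2+\|\vD(t)\|^2 .
\]
By \eqref{eq:size}, the last two terms together have conditional mean at most $B$. Write $(\vl+\epsilon\one)^K=\sum_\bu\Gamma(\bu)\bx(\bu)$ with $\bx(\bu)\in\conv C(\bu)$. A linear function has the same maximum on a finite set as on its convex hull, so
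\[
\EX\big[\langle\bq,\vD(t)\rangle\mid\bQ(t)=\bq\big]
=\sum_\bu\Gamma(\bu)\max_{\ba\in C(\bu)}\langle\bq,\ba\rangle
\ge\sum_\bu\Gamma(\bu)\langle\bq,\bx(\bu)\rangle
=\langle\bq,\vl^K\rangle+\epsilon|\bq| .
\]
Thus $V(\bq)=\|\bq\|^2/(2\epsilon)$ satisfies
\[
PV(\bq)\le V(\bq)-|\bq|+\kappa .
\]
This is the hypothesis of Prop.~\ref{prop:max} with $f(\bq)=(|\bq|-\kappa)^+$ and $b(\bq)=(\kappa-|\bq|)^+$. The function $b$ is at most $\kappa$ and vanishes outside $\{0,\ldots,\kappa-1\}^K$, so $\beta\le\kappa^{d+1}$. By \eqref{eq:jobs}, for every $t$,
\[
\sum_j\EX[Q_j(t)]\le\EX\big[|\bQ(t)|\big]\le\kappa+\EX[f(\bQ(t))]\le\kappa+V(\bQ(0))+\kappa^{d+1}.
\]
Finally, every interior point $\vl$ of $\Lambda$ satisfies $\vl+\epsilon\one\in\Lambda$ for some $\epsilon>0$, which gives the last assertion.

\end{document}
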